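# Strategy-proof PAC stability of allocations in coalitional games with private sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain coalitional games in which the agents sample the uncertainty privately. We ask whether a probably approximately correct (PAC) stable allocation can be computed without giving any agent a reason to misreport its samples. When all coalitions may form, this is possible if and only if there are exactly three agents. With any other number, and any sample size, every strategy-proof rule can be made to return, with probability arbitrarily close to one, an allocation that is blocked almost surely. This follows from a geometric characterization that also covers restricted families of coalitions: a rule exists exactly when every possible edge of the core leaves some agent's payoff unchanged. For three agents, the optimal sample size for violation level $\epsilon$ and confidence $1-\beta$ is $\Theta(1/(\epsilon\beta^2))$. Finally, relaxing the core by $\zeta>0$ removes the obstruction for three or more agents, at a cost between $\log^*(1/\zeta)$ and roughly its square.

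## 1. Introduction

Self-interested agents often gain from pooling their resources, and coalitional games describe how this gain can be shared. An allocation is *stable* if no group of agents would do better alone, and the stable allocations form the *core*. In applications, the value of a group depends on uncertain quantities that are known only through data.

PAC guarantees for the core were given by Balcan et al. (2015) for randomly sampled coalitions. Pantazis et al. (2022) treated sampled uncertainty through the scenario approach (Campi and Garatti, 2008). Pantazis et al. (2023) introduced the setting studied here, where each agent owns a private set of samples. Garatti et al. (2026) obtained sharper certificates for general decisions based on several datasets. All these works take the data at face value. However, an allocation in the scenario core pays each agent at least the largest stand-alone value found in that agent's own samples. The agent can therefore profit from altering its samples, or from redrawing them until they are favourable.

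This raises the question addressed in this paper: *can a rule be PAC stable and also strategy-proof?* One might expect so. The agents sample the same distribution, so each could be paid on the basis of the others' data. The difficulty is that payoffs computed from different data must still form one stable allocation.

We answer the question for every family of coalitions that contains the singletons and is closed under complements. Call an agent a *bystander* of an edge of the core if its payoff is constant along that edge. If every possible edge has a bystander, we construct a one-round distributed rule (Theorem 1). Otherwise, no sample size gives any nontrivial guarantee (Theorem 2). With all coalitions, a rule thus exists only for $N=3$ agents, and on a ring it exists exactly when $N$ is odd (Corollary 1). For three agents, Theorem 3 shows that our rate is optimal and that randomization is necessary. In comparison, honest agents need only $O((N+\log(1/\beta))/\epsilon)$ samples (Campi and Garatti, 2008). Theorems 4 and 5 treat the relaxed $\zeta$-core.

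To our knowledge, this question has not been considered before. Young (1985) and Housman and Clark (1998) showed that core selections cannot be monotone in the coalition values for $N\ge5$ and $N\ge4$, respectively. Their examples do not apply here, since a PAC rule may ignore any agent's report. De Clippel et al. (2008) divide a dollar so that nobody's report affects their own share. Their requirements can be met by four or more agents but not by three, the reverse of our conclusion. Zheng et al. (2025) and Sim et al. (2026) obtain Bayesian truthfulness for Shapley-type rewards, without core constraints.

Our proofs borrow tools from learning theory. Shared random thresholds, and the $1/\beta^2$ cost of making independent runs agree, come from replicable learning (Impagliazzo et al., 2022). Restricting an algorithm to a homogeneous set by Ramsey's theorem follows the privacy lower bound of Alon et al. (2019).

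## 2. Coalitional games with strategically reported samples

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. The coalitions that may defect form a family $\mathcal F$ of $M$ non-empty proper subsets of $\mathcal N$. We assume that $\mathcal F$ contains the singletons and is closed under complements. The main example is the family of all such subsets.

Write $x(S)=\sum_{i\in S}x_i$. The value $u_{\mathcal N}$ of the grand coalition is deterministic. Subtracting $u_{\mathcal N}/N$ per agent from all payoffs and values, we take it to be zero. The efficient allocations then form the space $H=\{x\in\mathbb R^N:x(\mathcal N)=0\}$. For $b\in\mathbb R^{\mathcal F}$ and $\zeta\ge0$, the $\zeta$-core is
$$C_\zeta(b)=\{x\in H:\ x(S)\ge b_S-\zeta\ \text{ for all }S\in\mathcal F\},$$
and the core is $C(b)=C_0(b)$.

We identify a realization of the uncertainty with its vector of coalition values $\xi=(\xi_S)_{S\in\mathcal F}\in\Xi=[-1,1]^{\mathcal F}$. Its distribution $\mathbb P$ is unknown. The *probability of instability* of an allocation is
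$$V_\zeta(x)=\mathbb P\{\xi:\ x\notin C_\zeta(\xi)\},\qquad V=V_0 .$$

**Assumption 1.** (i) Each agent $i$ holds a multi-sample $\boldsymbol\xi_i\in\Xi^K$, and all $NK$ samples are independent with distribution $\mathbb P$. (ii) The distribution is *admissible*: some $x^\circ\in H$ has $V(x^\circ)=0$.

Part (ii) says that the robust core is non-empty. Pantazis et al. (2023) assume that every multi-sample from the support gives a non-empty scenario core. For $K\ge M$ the two conditions coincide, since a multi-sample can contain a maximizer of every $\xi_S$. If the sample sizes differ, our upper bounds apply to the smallest and our lower bounds to the largest.

**Definition 1.** A *rule* is a measurable map from a public random seed $\omega$ and a profile of reports $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_N)$ to an allocation $x\in H$. The seed is independent of the samples.

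(i) The rule is *strategy-proof* if, for every seed and profile, no agent $i$ can increase $x_i$ by changing its report.

(ii) The rule is *$(\epsilon,\beta,\zeta)$-stable* if $\Pr\{V_\zeta(x)\le\epsilon\}\ge1-\beta$ under truthful reporting, for every admissible $\mathbb P$. Here $\Pr$ refers to the seed and the samples.

Exchanging the true and the false report shows that a rule is strategy-proof exactly when each $x_i$ does not depend on $\boldsymbol\xi_i$.

A rule may use any agent's samples for any coalition. In the scenario core with private sampling, agent $i$'s samples are used only for coalitions containing $i$, but that restriction is incompatible with strategy-proofness. Indeed, let $\xi^-$ be the game with all values equal to $-1$. Raising the value of $\{i\}$ to $1/2$ keeps the core non-empty and would be visible only through agent $i$. A strategy-proof stable rule would then pay $x_i\ge1/2$ with probability at least $1-\beta$ even when all samples equal $\xi^-$. For $\beta<1/N$ this contradicts $x\in H$.

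The following notion determines whether a rule exists.

**Definition 2.** A non-zero $d\in H$ is an *elementary transfer* if
$$\{y\in H:\ y(S)=0\text{ for all }S\in\mathcal F\text{ with }d(S)=0\}=\mathbb Rd .$$
Agent $j$ is a *bystander* of $d$ if $d_j=0$.

For $y,y'\in H$, let $y\wedge y'$ denote the game with values $\min\{y(S),y'(S)\}$. Every edge of a core is parallel to an elementary transfer. Conversely, if $d$ is elementary, then $C(0\wedge d)$ is the segment from $0$ to $d$. The elementary transfers are therefore the possible edge directions of cores.

## 3. PAC stability guarantees for strategy-proof rules

### 3.1 A distributed rule based on bystanders

Suppose that every elementary transfer has a bystander. The idea is to write a vertex of the core as a combination of elementary transfers, and to let a bystander set the size of each one. The agents then have to agree on which vertex to use, but not on any numerical value.

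A *basis* is a set $B\subset\mathcal F$ such that $x\mapsto(x(S))_{S\in B}$ is a bijection from $H$ to $\mathbb R^B$. For $S\in B$, define $d^{B,S}\in H$ by $d^{B,S}(S)=1$ and $d^{B,S}(T)=0$ for $T\in B\setminus\{S\}$. This is an elementary transfer, and we fix one of its bystanders $j(B,S)$.

Let $x^B(b)=\sum_{S\in B}b_S\,d^{B,S}$. The basis $B$ is *feasible* for $b$ if $x^B(b)\in C(b)$, that is, if
$$\sum_{S\in B}b_S\,d^{B,S}(T)-b_T\ge0\qquad\text{for all }T\in\mathcal F\setminus B. \tag{1}$$
A non-empty core is a polytope, so it has a vertex and hence a feasible basis. Fix an order on the bases. Let $B(b)$ be the first basis feasible for $b$, or the first basis if none is feasible.

> **Algorithm 1: Bystander rule**
>
> **Seed:** independent levels $\alpha_S$, $S\in\mathcal F$, uniform on $[2a,3a]$, where $a=\epsilon/(4M)$.
>
> **Each agent $j$:**
> 1. For every $S\in\mathcal F$, let $b^j_S$ be the $\lceil\alpha_SK\rceil$-th largest value of $\xi_S$ in $\boldsymbol\xi_j$.
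> 2. Compute $B_j=B(b^j)$.
> 3. Announce $h^j=\sum_{S\in B_j:\ j(B_j,S)=j}b^j_S\,d^{B_j,S}$.
>
> **Output:** $x=\sum_{j\in\mathcal N}h^j$.

**Theorem 1.** *Suppose that every elementary transfer has a bystander, and fix $\epsilon,\beta\in(0,1)$. Algorithm 1 is strategy-proof. It is $(\epsilon,\beta,0)$-stable whenever*
$$K\ge\frac{2^{13}NM^{2N+4}}{\epsilon\beta^2}.$$

*Proof:* Whatever the reports, $h^j\in H$ and $h^j_j=0$. Hence $x\in H$, and $x_j$ does not depend on $\boldsymbol\xi_j$.

For $t\in(0,1)$, let $q_S(t)=\min\{v:\mathbb P\{\xi_S>v\}\le t\}$. This function is non-increasing, and
$$q_S(t)\le x^\circ(S),\qquad \mathbb P\{\xi_S>q_S(t)\}\le t\le\mathbb P\{\xi_S\ge q_S(t)\}. \tag{2}$$
For $0<r\le a$, consider the box
$$R(\alpha,r)=\prod_{S\in\mathcal F}\big[q_S(\alpha_S+r),\ q_S(\alpha_S-r)\big].$$
Call $r$ *safe* for $\alpha$ if each inequality in (1), for each basis, holds either everywhere or nowhere on this box.

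*Step 1: a safe box gives stability.* Suppose that $r$ is safe and that every $b^j$ lies in $R(\alpha,r)$. By (2), $x^\circ\in C(b)$ for every $b$ in the box. All agents therefore select the same basis $B$, and $B$ is feasible throughout the box.

Put $\tilde b_S=b_S^{j(B,S)}$ for $S\in B$, and $\tilde b_S=b^1_S$ otherwise. Since the box is a product set, it contains $\tilde b$. Thus $x=x^B(\tilde b)\in C(\tilde b)$, and $x(S)\ge q_S(4a)$ for all $S$. By (2), $V(x)\le4aM=\epsilon$.

*Step 2: small boxes are usually safe.* Write one inequality in (1) as $\sum_Sw_Sb_S\ge0$. Let $\sigma_S=1$ if $w_S\ge0$, and $\sigma_S=-1$ otherwise. The function $\phi(\alpha)=\sum_Sw_Sq_S(\alpha_S)$ is non-increasing in the direction $\sigma$. The inequality changes truth value on $R(\alpha,r)$ exactly when
$$\phi(\alpha+r\sigma)<0\le\phi(\alpha-r\sigma). \tag{3}$$
By monotonicity, $\alpha$ and $\alpha+s\sigma$ cannot both satisfy (3) if $s\ge2r$.

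Every point of $[2a,3a]^{\mathcal F}$ has the form $f+s\sigma$, with $f$ in one of the $M$ facets through which the direction $\sigma$ enters this cube. Each facet has area $a^{M-1}$, and the map $(f,s)\mapsto f+s\sigma$ preserves volume. Hence (3) has probability at most $2Mr/a$. There are at most $M^N$ inequalities, so
$$\Pr\{r\text{ is not safe}\}\le\Lambda r/a,\qquad\Lambda=2M^{N+1}. \tag{4}$$

*Step 3: the estimates usually lie in the box.* Fix $\alpha$. If $b^j_S>q_S(\alpha_S-r)$, then at least $\alpha_SK$ of agent $j$'s samples have $\xi_S>q_S(\alpha_S-r)$. If $b^j_S<q_S(\alpha_S+r)$, then fewer than $\alpha_SK$ have $\xi_S\ge q_S(\alpha_S+r)$.

By (2), the first count is stochastically at most $\mathrm{Bin}(K,\alpha_S-r)$, and the second is stochastically at least $\mathrm{Bin}(K,\alpha_S+r)$. Both binomial variances are at most $4aK$. Chebyshev's inequality and a union bound give
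$$\Pr\{b^j\notin R(\alpha,r)\text{ for some }j\mid\alpha\}\le\frac{8NMa}{Kr^2}. \tag{5}$$

*Step 4: choice of the radius.* Let $r(\alpha)$ be the largest safe number of the form $a2^{-k}$, $k=0,1,\dots$ By (4), it exists almost surely and equals $a2^{-k}$ with probability at most $2\Lambda2^{-k}$. Put $\eta^2=8NM/(Ka)$. By Step 1 and (5),
$$\Pr\{V(x)>\epsilon\}\le2\Lambda\sum_{k\ge0}\min\{2^{-k},\eta^22^k\}\le8\Lambda\eta=16M^{N+2}\sqrt{\frac{32N}{K\epsilon}}\le\beta.\qquad\blacksquare$$

The proof uses neither the boundedness of the values nor closure under complements. It also needs no regularity of $\mathbb P$, because Step 2 relies only on the monotonicity of quantiles.

### 3.2 Impossibility in the absence of a bystander

We now show that the condition of Theorem 1 is necessary.

**Theorem 2.** *Suppose that some elementary transfer has no bystander. For every $K$, every strategy-proof rule and every $\delta>0$, there is an admissible distribution with finite support such that*
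$$\Pr\{V(x)=1\}\ge1-\delta .$$

A useful example is a market with two sellers and two buyers, where $d=(1,1,-1,-1)$ is a change of price. In a stable allocation, every agent's payoff reveals the same price. We will find a distribution under which the rule can locate a stable price only by staying close to one of the samples. The payoff of that sample's owner cannot follow it.

Fix an elementary transfer $d$ with no bystander, scaled so that $\|d\|_1=1$. For $x\in H$, let $t_i=x_i/d_i$ be the price revealed by agent $i$'s payoff.

**Lemma 1.** *There is a constant $\kappa>0$, depending only on $\mathcal F$ and $d$, with the following property. If $0\le s\le s'\le1$ and $x\in C_\zeta(sd\wedge s'd)$, then*
$$|t_i-t_1|\le\kappa\zeta\ \text{ for all }i,\qquad s-\kappa\zeta\le t_1\le s'+\kappa\zeta .$$

*Proof:* If $d(S)=0$, the constraints of $S$ and of its complement give $|x(S)|\le\zeta$. The common kernel in $H$ of these functionals is $\mathbb Rd$. The functional $t_i-t_1$ vanishes on $\mathbb Rd$, so it is a linear combination of them. This proves the first claim. The constraints of $\{1\}$ and of its complement place $t_1$ within $\zeta/|d_1|$ of $[s,s']$. $\blacksquare$

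We use the theorem of Erdős and Rado (1952), in the form quoted by Alon et al. (2019). Let $\mathrm{twr}_1(v)=v$ and $\mathrm{twr}_{h+1}(v)=2^{\mathrm{twr}_h(v)}$, and let $\ell>h\ge2$ and $\chi\ge2$. If the $h$-subsets of a set of size at least $\mathrm{twr}_h(3\ell\chi\log_2\chi)$ are coloured with $\chi$ colours, then some $\ell$-subset has all its $h$-subsets of one colour. Denote this size, rounded up, by $m(k,n)$ when
$$h=2k+1,\qquad\ell=2n+2k+2,\qquad\chi=(n+1)^{(k+1)^2}.$$

**Lemma 2.** *Let $k,n\ge1$ be integers, let $p\in(0,1]$, and suppose that $\kappa\zeta<1/m(k,n)$. For every strategy-proof rule there is an admissible distribution with finite support such that*
$$\Pr\{V_\zeta(x)<p\}\le\Pr\{\mathrm{Bin}(NK,p)>k\}+\frac{(k+1)^2+4NKp}{n}. \tag{6}$$

*Proof:* Let $m=m(k,n)$ and $\Gamma=\{1/m,2/m,\dots,1\}$.

*Step 1: a homogeneous set.* For $0\le j\le\min\{k,NK\}$ and $A\subset\Gamma$ with $|A|=2j$, generate a random profile as follows. Choose $j$ of the $NK$ sample positions uniformly. Using two independent uniform bijections, assign to each chosen position an element $s$ of the lower half of $A$ and an element $s'$ of the upper half. Place the game $sd\wedge s'd$ there, and place $0\wedge d$ in all other positions. Let $F_A(y)$ be the probability, over this profile and the seed, that the rule returns $t_1<y$.

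Colour $\{y_1<\dots<y_{2k+1}\}\subset\Gamma$ by the list of integers
$$\big\lfloor nF_{\{y_1,\dots,y_{2j+1}\}\setminus\{y_l\}}(y_l)\big\rfloor,\qquad0\le j\le\min\{k,NK\},\quad1\le l\le2j+1 .$$
The list has at most $(k+1)^2$ entries, so there are at most $\chi$ colours. Take a monochromatic $\ell$-subset and discard its $2k$ largest elements. This leaves $G=\{g_0<\dots<g_{2n+1}\}$.

Let $A\subset G$ have size $2j$ as above, and let $y,y'\in G\setminus A$ have no element of $A$ between them. Pad $A\cup\{y\}$ and $A\cup\{y'\}$ to size $2k+1$ with discarded elements. The padded sets have the same colour, and $y,y'$ have the same rank in them. Hence
$$|F_A(y)-F_A(y')|<1/n. \tag{7}$$

*Step 2: the distribution.* With probability $1-p$, let $\xi=0\wedge d$. With probability $p$, let $\xi=g_ld\wedge g_{l'}d$, where $l\in\{1,\dots,n\}$ and $l'\in\{n+1,\dots,2n\}$ are independent and uniform. Call a sample of the second kind *informative*, with *indices* $l$ and $l'$. The distribution is admissible, with $x^\circ=g_nd$.

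If $V_\zeta(x)<p$, then $x$ lies in the $\zeta$-core of some game of the second kind. Lemma 1 then gives
$$g_0<t_1<g_{2n+1},\qquad|t_i-t_1|<1/m\ \text{ for all }i. \tag{8}$$

*Step 3: the price is close to a sample.* Except with probability $\Pr\{\mathrm{Bin}(NK,p)>k\}+k(k-1)/n$, there are at most $k$ informative samples and all their indices are distinct. Condition on this event and on the set $A$ of the corresponding points $g_l$. The profile then has exactly the distribution used to define $F_A$.

The set $G\setminus A$ splits into at most $2k+1$ maximal runs of consecutive elements of $G$. For a run with first element $y$ and last element $y'$, (7) bounds the probability of $y\le t_1<y'$ by $1/n$. Excluding all these events costs at most $(2k+1)/n$.

If none of them occurs and (8) holds, then $t_1$ lies in a cell $[g_r,g_{r+1})$ with an endpoint in $A$. So $t_1\in[g_{l-1},g_{l+1})$ for an index $l$ of some sample. By (8), the owner $i$ of this sample satisfies
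$$t_i\in[g_{l-2},g_{l+2}), \tag{9}$$
where $g_{-1}=-\infty$ and $g_{2n+2}=+\infty$.

*Step 4: the owner's payoff cannot follow.* We bound the unconditional probability of this last event. By strategy-proofness, $t_i$ is independent of $\boldsymbol\xi_i$. Given $t_i$, at most four indices $l$ satisfy (9), and each sample carries a given index with probability $p/n$. The probability that (9) holds for some agent and one of its own indices is therefore at most $4NKp/n$. Adding the bounds of Steps 3 and 4 yields (6). $\blacksquare$

*Proof of Theorem 2:* Apply Lemma 2 with $\zeta=0$, $p=1$, $k=NK$ and $n$ large. $\blacksquare$

Strategy-proofness entered only through the independence of $x_i$ and $\boldsymbol\xi_i$. Theorem 2 therefore persists if agents can only substitute samples from the support of $\mathbb P$, as when they redraw their data. It also persists if the seed is hidden and the truthful payoff need only stochastically dominate the payoff of any lie. Comparing expected payoffs alone would trivialize the problem: one could replace the output $y$ of any rule, with small probability $\delta$, by $-(1-\delta)y/\delta$, making all expected payoffs zero.

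Theorems 1 and 2 leave no intermediate case. Call $\mathcal F$ *implementable* if, for all $\epsilon,\beta\in(0,1)$, some $K$ admits a strategy-proof $(\epsilon,\beta,0)$-stable rule.

**Corollary 1.** *A family $\mathcal F$ is implementable if and only if every elementary transfer has a bystander. In particular:*

*(i) The family of all coalitions is implementable if and only if $N=3$.*

*(ii) If the agents lie on a ring and $\mathcal F$ consists of its arcs, then $\mathcal F$ is implementable if and only if $N$ is odd.*

*Proof:* The characterization follows from Theorems 1 and 2.

(i) For $N=3$, the space $H$ has dimension two, so an elementary transfer has $d(S)=0$ for some $S\in\mathcal F$. Either $S$ or its complement is a singleton, which gives a bystander. For $N\ne3$, take
$$d=(N-3,\,1,\,-1,\dots,-1).$$
This vector has no zero entry, and it spans the solutions in $H$ of $y(\{2,j\})=0$, $3\le j\le N$.

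(ii) Write $d\in H$ as $d_i=z_i-z_{i-1}$, with indices modulo $N$ and $z$ unique up to a constant. The sums of $d$ over arcs are the differences $z_k-z_l$, $k\ne l$. The space in Definition 2 thus corresponds to the vectors that are constant on each level set of $z$, modulo constants. It is a line exactly when $z$ takes two values. Such a transfer has no bystander exactly when the two values alternate around the ring, which is possible if and only if $N$ is even. $\blacksquare$

### 3.3 The cost of confidence

Scenario bounds are logarithmic in $1/\beta$, whereas the bound of Theorem 1 is quadratic. For three agents this cannot be improved.

**Theorem 3.** *Let $N=3$ and $0<\epsilon\le1/2$. If $\beta\le1/100$, every strategy-proof $(\epsilon,\beta,0)$-stable rule has $K\ge10^{-6}/(\epsilon\beta^2)$. If $\beta<1/5$, no deterministic rule has both properties, whatever the value of $K$.*

We first prove a lemma valid for any $N$, which adapts the coin-problem argument of Impagliazzo et al. (2022). Take $y,y'\in H$ with $|y(S)|,|y'(S)|\le1$ for all $S$. For $\theta\in[-\pi/2,\pi/2]$, let $\mathbb P_\theta$ assign

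- mass $1-2\epsilon$ to $\xi^-$;
- mass $2\epsilon\cos^2\theta$ to $y\wedge y'$;
- mass $2\epsilon\sin^2\theta$ to $y\wedge y$ if $\theta\le0$, and to $y'\wedge y'$ if $\theta>0$.

We call this family the *path* from $y$ to $y'$. Each member is admissible, with $x^\circ=y$ or $x^\circ=y'$. The two endpoints depend only on $y$ and on $y'$, respectively, and we denote them by $\mathbb P^{y}$ and $\mathbb P^{y'}$.

An allocation outside $C_\zeta(y\wedge y')$ is also outside $C_\zeta(y\wedge y)$ and $C_\zeta(y'\wedge y')$. Hence $V_\zeta(x)\le\epsilon$ forces $x\in C_\zeta(y\wedge y')$ all along the path. Under $\mathbb P^y$ it forces $x\in C_\zeta(y\wedge y)$, which for $\zeta=0$ means $x=y$.

**Lemma 3.** *Let $\psi(\omega,\boldsymbol\xi)$ be a real statistic. Suppose that $\Pr\{\psi(\omega,\boldsymbol\xi)\ne\psi(\omega,\boldsymbol\xi')\}\le\rho$ whenever $\boldsymbol\xi,\boldsymbol\xi'$ are independent profiles from the same $\mathbb P_\theta$. Then, for independent profiles from $\mathbb P^y$ and $\mathbb P^{y'}$, this probability is at most $4\rho J$, where $J=2\lceil\pi\sqrt{2NK\epsilon}\rceil$.*

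*Proof:* For $\theta,\theta'$ on the same side of zero, the Hellinger affinity of $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ is at least
$$1-2\epsilon+2\epsilon\cos(\theta-\theta')\ge1-\epsilon(\theta-\theta')^2 .$$
Affinity is multiplicative over products, and affinity $\lambda$ implies total variation distance at most $\sqrt{1-\lambda^2}$. The laws of the two profiles are therefore within distance $\sqrt{2NK\epsilon}\,|\theta-\theta'|$.

Divide $[-\pi/2,\pi/2]$ into $J$ equal steps. Consecutive profile laws $Q,Q'$ are within distance $1/2$, so the normalization $\nu$ of $\min\{Q,Q'\}$ satisfies $\nu\le2Q$ and $\nu\le2Q'$. Comparing with an independent profile from $\nu$ shows that $\psi$ differs on independent profiles from $Q$ and $Q'$ with probability at most $4\rho$. Summing over the steps proves the claim. $\blacksquare$

*Proof of Theorem 3:* Fix the seed. Freezing agent 1's report in the identity $x_1=-x_2-x_3$ shows that $x_1=f_2(\boldsymbol\xi_2)-f_3(\boldsymbol\xi_3)$ for some functions $f_2,f_3$. It follows that $f_3-x_2=x_3+f_2$. The left side does not depend on $\boldsymbol\xi_2$ and the right side does not depend on $\boldsymbol\xi_3$, so both equal some $f_1(\boldsymbol\xi_1)$. Thus
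$$x_1=f_2-f_3,\qquad x_2=f_3-f_1,\qquad x_3=f_1-f_2 .$$

Let $y^i$ pay $2/3$ to agent $i$ and $-1/3$ to the others. Along the path from $y^i$ to $y^j$, stability forces the third agent's payoff to be $-1/3$. Hence $f_i-f_j$ equals a fixed constant with probability at least $1-\beta$. Resampling one of the two agents shows that both $f_i$ and $f_j$ satisfy the hypothesis of Lemma 3 on this path, with $\rho=2\beta$.

Draw independent profiles $\boldsymbol\xi^1,\boldsymbol\xi^2,\boldsymbol\xi^3$ from $\mathbb P^{y^1},\mathbb P^{y^2},\mathbb P^{y^3}$. Except with probability $24\beta J$, the value of $f_2$ agrees on $\boldsymbol\xi^1,\boldsymbol\xi^2$, and that of $f_3$ agrees on $\boldsymbol\xi^1,\boldsymbol\xi^3$ and on $\boldsymbol\xi^3,\boldsymbol\xi^2$. In that case $x_1$ agrees on $\boldsymbol\xi^1$ and $\boldsymbol\xi^2$. But these two payoffs are $2/3$ and $-1/3$, except with probability $2\beta$. Therefore
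$$1\le\beta(24J+2)\le\beta\big(370\sqrt{K\epsilon}+50\big),$$
which gives the first claim.

Now let the rule be deterministic. At each point of a path with endpoint $y^i$, the function $f_i$ takes some value with probability at least $1-2\beta>1/2$. By continuity in $\theta$, this value is constant along the path. Following the same three paths, $x_1$ takes one common value with probability at least $1-4\beta$ under both $\mathbb P^{y^1}$ and $\mathbb P^{y^2}$. For $\beta<1/5$, this value would have to be both $2/3$ and $-1/3$. $\blacksquare$

## 4. Strategy-proof PAC stability in the $\zeta$-core

Suppose now that a coalition defects only if it gains more than $\zeta>0$. Payoffs can then be rounded to a finite grid, on which two agents can reach the same allocation from independent data. Below, $\log^*v$ is the number of binary logarithms needed to reduce $v$ to at most one.

### 4.1 A rule for three or more agents

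We use two known results.

**(a) Replicable interior points.** Let $Y\subset\mathbb R$ be finite with $|Y|\ge2$, let $L=\log^*|Y|$, and let $\rho\in(0,1/2)$. There is a seeded algorithm that takes $n_1=(L/\rho)^2\,\mathrm{polylog}(L/\rho)$ independent points from any distribution on $Y$ and has two properties. Its output lies between the smallest and the largest input with probability at least $1-\rho$. Two runs with the same seed and independent inputs agree with probability at least $1-\rho$. This is the private algorithm of Cohen et al. (2023), made replicable by the reduction of Bun et al. (2023).

**(b) Relative approximations** (Li et al., 2001; Har-Peled and Sharir, 2011). Consider a class of events of VC dimension $v$, and let $p,\eta,\delta\in(0,1/2)$. With $O\big((v\log(1/p)+\log(1/\delta))/(p\eta^2)\big)$ samples and probability at least $1-\delta$, every event $E$ in the class has empirical frequency within $\eta\max\{p,\mathbb P(E)\}$ of $\mathbb P(E)$.

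The construction fixes one coordinate at a time inside convex hulls of good solutions, following Kaplan et al. (2020). It aggregates batches through an interior point, as in Nissim et al. (2025). An agent whose report is ignored absorbs any imbalance, as in Faltings (2005).

**Theorem 4.** *Let $N\ge3$ and $\epsilon,\beta,\zeta\in(0,1)$. For every $\mathcal F$ there is a strategy-proof $(\epsilon,\beta,\zeta)$-stable rule with*
$$K=\tilde O\!\left(\frac{N^8\,(\log^*(N/\zeta))^2}{\epsilon\beta^2}\right),$$
*where $\tilde O$ hides a fixed power of the logarithm of its argument.*

*Proof:* Let $X=\{x\in H:\|x\|_\infty\le1\}$, which contains $x^\circ$. Define
$$D(s)=\mathrm{conv}\{x\in X:V(x)\le s\}.$$
Define $\hat V$ and $\hat D(s)$ in the same way from the empirical distribution of a batch of $n_0$ samples. These sets are compact, since $V$ and $\hat V$ are lower semicontinuous. Put
$$a=\frac{\epsilon}{2N^2},\qquad\gamma=\frac\zeta N,\qquad\rho=\frac{\beta}{3N},\qquad Y=\gamma\mathbb Z\cap[-2,2],$$
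and take $n_1$ from (a).

Call a batch *good* if $|\hat V-V|\le\max\{a,V/(2N)\}$ on $X$. For a good batch,
$$D((2k-2)a)\subseteq\hat D((2k-1)a)\subseteq D(2ka),\qquad1\le k<N. \tag{10}$$
Any $v$ samples define $vM$ half-spaces in $H$, which have at most $(vM+1)^N$ membership patterns. Since $M<2^N$, the events $\{\xi:x\notin C(\xi)\}$ have VC dimension $O(N^2)$. By (b) with $p=\epsilon/N$ and $\eta=1/(2N)$, a batch of size $n_0=\tilde O(N^5/\epsilon)$ is good with probability at least $1-\rho/n_1$. The hidden factor here is logarithmic in $Nn_1/(\epsilon\rho)$.

An agent computes a proposal $z$ in stages $k=1,\dots,N-1$. Write
$$X_k=\{x\in X:|x_l-z_l|\le\gamma\text{ for }l\le k\},\qquad X_0=X .$$
At stage $k$, the agent takes $n_1$ fresh batches. For each batch it minimizes $x_k$ over $\hat D((2k-1)a)\cap X_{k-1}$ and rounds the minimum down to $Y$, using $0$ if the set is empty. It applies (a) to these numbers, with a fresh part of the seed, to obtain $z_k$. Finally, it sets $z_N=-\sum_{k<N}z_k$. This uses at most $Nn_1n_0$ samples, as claimed.

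Except with probability $2N\rho$, all batches are good and every $z_k$ lies between its inputs. On this event we show by induction that $D(2ka)\cap X_k\ne\emptyset$. For $k=0$ the set contains $x^\circ$. If the claim holds for $k-1$, then by (10) every input at stage $k$ is within $\gamma$ of the interval
$$\{x_k:\ x\in D(2ka)\cap X_{k-1}\}.$$
So is $z_k$, which proves the claim for $k$.

Take $y\in D(2(N-1)a)\cap X_{N-1}$. By Carathéodory's theorem, $y$ is a convex combination of $N$ points with $V\le2Na$. Cores are convex, so $V(y)\le2N^2a=\epsilon$. Summing over whichever of $S$ and its complement omits agent $N$ gives $|z(S)-y(S)|\le\zeta$. Hence $V_\zeta(z)\le\epsilon$.

Let agents 1 and 2 compute proposals $z^1$ and $z^2$ with the same seed. As long as their earlier coordinates agree, their inputs at the next stage are independent draws from one distribution. Thus $z^1=z^2$ except with probability $N\rho$. The rule pays
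$$x_1=z^2_1,\qquad x_i=z^1_i\quad(2\le i<N),\qquad x_N=-\sum_{i<N}x_i .$$
Since $N\ge3$, no payoff depends on its recipient's report. With probability at least $1-3N\rho=1-\beta$, we have $x=z^1$ and $V_\zeta(x)\le\epsilon$. $\blacksquare$

### 4.2 The case of vanishing relaxation

For families that are not implementable, the iterated logarithm in Theorem 4 is unavoidable.

**Theorem 5.** *Suppose that some elementary transfer has no bystander. There is $c>0$, depending only on $\mathcal F$, such that for $0<\epsilon\le1/2$ and $0<\zeta\le\beta\le c$, every strategy-proof $(\epsilon,\beta,\zeta)$-stable rule has*
$$K\ge\frac c\epsilon\left(\frac1{\beta^2}+\log^*\frac1\zeta\right).$$

*Proof:* Let $d$, $t_i$ and $\kappa$ be as in Section 3.2, and take $c$ small enough that $\kappa\zeta<1/4$. Append to the seed a number $\tau$ uniform on $[1/4,3/4]$, and let $\psi_i$ be the indicator of $t_i>\tau$. Along the path from $0$ to $d$, Lemma 1 gives
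$$\Pr\{\psi_i\ne\psi_1\}\le\beta+2\kappa\zeta\le(1+2\kappa)\beta .$$
Resample the agents one at a time. Since $\psi_i$ is unchanged when agent $i$ is resampled, $\psi_1$ satisfies the hypothesis of Lemma 3 with $\rho=2N(1+2\kappa)\beta$.

By Lemma 1, $\psi_1$ equals $0$ at the first endpoint and $1$ at the second, each with probability at least $1-\beta$. Hence $1-2\beta\le4\rho J$. For $c$ small, this gives $K\epsilon\ge c'/\beta^2\ge1$, with $c'>0$ depending only on $\mathcal F$.

Next take $p=2\epsilon$, $k=\lceil4NKp\rceil$ and $n=8(k+1)^2$. By Markov's inequality, the right side of (6) is at most $1/2$. A stable rule has $\Pr\{V_\zeta(x)<p\}\ge1-\beta>1/2$ for every admissible distribution. The hypothesis of Lemma 2 must therefore fail, so $1/\zeta\le\kappa\,m(k,n)$. Since $\log^*m(k,n)=O(k)$ and $k\le9NK\epsilon$, we obtain $\log^*(1/\zeta)=O(K\epsilon)$, with a constant depending only on $\mathcal F$. Combining the two bounds concludes the proof. $\blacksquare$

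For a fixed family in this range, Theorems 4 and 5 agree in $\epsilon$ and $\beta$ up to logarithmic factors. In $\zeta$ they leave a gap between $\log^*(1/\zeta)$ and roughly its square.

## 5. Conclusion

We characterized when privately held samples can support an allocation rule that is both PAC stable and strategy-proof: every possible edge of the core must have a bystander. With unrestricted coalitions this singles out three agents, for which we found the optimal sample size up to a constant. Any positive relaxation of the core restores existence for $N\ge3$. It remains open whether the constant in Theorem 1 can be made polynomial in $N$, which power of $\log^*(1/\zeta)$ is correct, and what replaces the characterization for families that are not closed under complements.
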